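# On the best intermediate efficiency of finite-state count statistics in multinomial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against close alternatives, the number of cells with 0, 1 or 2 observations tests uniformity of a very sparse multinomial distribution as efficiently as the chi-square statistic, although it can be computed with at most four states per cell. We find how far this extends. Every cell receives a copy of an arbitrary, possibly randomized, counter with $K$ states, and the statistic is the sum of some function of the final states. With $\lambda$ observations per cell on average, the largest squared asymptotic correlation with the chi-square statistic is $(1+o(1))\mathcal E(K^2/\lambda)$ as $K\to\infty$, for an explicit function $\mathcal E$. The correlation can tend to 1 if and only if $K^2/\lambda\to\infty$. In dense models where $K^2/\lambda$ has a finite limit, $\mathcal E$ also determines the best intermediate efficiency relative to the chi-square test, for alternatives in the Gaussian zone of that test. The bounds are attained by counting a thinned sample modulo an integer.

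**Keywords.** Asymptotic efficiency, chi-square statistic, count statistics, finite Markov chains, multinomial distribution, wrapped normal distribution.

**MSC:** 62G10, 62G20, 60J27

## 1. Introduction

Suppose that $n$ independent observations fall into $N=N(n)\to\infty$ cells with probabilities $p_m=(1+\varepsilon_m)/N$, producing frequencies $\eta_1,\dots,\eta_N$. The hypothesis $H_0$ states that all $\varepsilon_m$ vanish. Put

$$\lambda_n=\frac nN,\qquad \varepsilon(n)=\frac1N\sum_{m=1}^N\varepsilon_m^2,\qquad \nabla_n=\frac{n\varepsilon(n)}{\sqrt N}.$$

Following Mirakhmedov (2022a), we denote by $\Im_{alt}$ the family of intermediate alternatives, for which

$$\max_m|\varepsilon_m|\to0,\qquad \nabla_n\to\infty,\qquad \lambda_n\max_m\varepsilon_m^2\to0. \tag{1.1}$$

That paper compares tests based on sums $\sum h(\eta_m)$ through the intermediate asymptotic relative efficiency (IARE) of Kallenberg (1983). Under large deviation assumptions, the IARE is governed by the asymptotic correlation $\rho$ of the statistic with $\chi_n^2=\lambda_n^{-1}\sum(\eta_m-\lambda_n)^2$.

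Theorem 2.4 of that paper concerns count statistics (CS): the number $\mu_r$ of cells with exactly $r$ observations, and the number of collisions $C_n=\mu_0+n-N$. If $\lambda_n\to0$, $n\lambda_n\to\infty$ and $\varepsilon(n)=o(n^{-1/3})$, then $\mu_0,\mu_1,\mu_2$ and $C_n$ are as efficient as $\chi_n^2$. They lose a constant factor when $\lambda_n\to\lambda\in(0,\infty)$, and their correlation with $\chi_n^2$ vanishes when $\lambda_n\to\infty$.

The attraction of a CS is that little has to be stored for each cell. We ask how much of the loss could be avoided by using that storage differently.

A *$K$-state counter* consists of an initial law $\nu$ and a stochastic matrix $M$ on a set of $K$ states. Each cell has an independent copy, which makes one step according to $M$ whenever an observation falls in that cell. Thus, given the frequencies, the final states $Y_1,\dots,Y_N$ are independent with laws $\nu M^{\eta_m}$. A *$K$-state test* rejects $H_0$ for large values of

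$$S_n=\sum_{m=1}^N h(Y_m), \tag{1.2}$$

with randomization allowed at the critical value. The counter and the real function $h$ may depend on $n$ and on the alternative. For example, $\mu_r$ has the form (1.2) with $K=r+2$.

We prove a bound on the efficiency of all such tests and construct a test attaining it. The critical number of states is of order $\sqrt{\lambda_n}$. Far below this order, a counter with a large number $K$ of states is worth at best about $0.0565K^2$ observations per cell, whatever the number it has received.

Sharp constants for uniformity tests without a storage restriction are given by Huang and Meyn (2013) and Gupta and Price (2022), who also treat particular CS. Diakonikolas et al (2019) and Berg et al (2022) obtain order-of-magnitude bounds in different models, where one memory is shared by all cells.

Our main step is a theorem on what the present state of a finite Markov chain reveals about elapsed time. Its closest predecessors are the eigenvalue bound of Dmitriev and Dynkin (1946), for which the cycle is extremal, the variance bound for absorption times of Aldous and Shepp (1987), and an inequality of Yao (2002), which we use. Woods et al (2018) bound the regularity of the ticks of a finite-state clock. These results do not give the largest information contained in the final state.

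Section 2 states the results, and Section 3 contains the proofs.

## 2. Main Results

Below, $Z$ is a standard normal random variable, $C$ is a constant that may change at each occurrence, and $\|\cdot\|$ is the $\ell^1$ norm. Let $\xi\sim Poi(\lambda)$, and let $Y$ have law $\nu M^\xi$ given $\xi$. The variables $1$ and

$$Z_1=\frac{\xi-\lambda}{\sqrt\lambda},\qquad Z_2=\frac{(\xi-\lambda)^2-\xi}{\sqrt2\,\lambda}$$

are orthonormal. For non-constant $h(Y)$ set

$$\rho=\frac{E\,h(Y)Z_2}{\sqrt{Var\,h(Y)-(E\,h(Y)Z_1)^2}}. \tag{2.1}$$

If $Y$ is a function of $\xi$, this is the functional $\rho$ of Mirakhmedov (2022a). Let $\rho_K(\lambda)$ be the supremum of $|\rho|$ over all $K$-state counters and all $h$. It is non-decreasing in $K$, since states may be left unused.

For $a>0$ and $c\ge0$ define

$$f_a(z)=E\Big(\frac{Z^2-1}{\sqrt2}\,\Big|\,Z\equiv z \bmod\sqrt a\Big),\qquad R(a)=Ef_a^2(Z),$$

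$$D(c)=\max_{a>0}\frac{R(a)}{\max(a,c)^2},\qquad \mathcal E(c)=c^2D(c). \tag{2.2}$$

**Lemma 2.1.** The function $f_a$ is continuous, and with $y=2\pi^2/a$,

$$R(a)=2y^2\sum_{j\ge1}(-1)^{j-1}j^2e^{-j^2y}\frac{\cosh jy}{\sinh^2jy}. \tag{2.3}$$

Also $0<R(a)<1$, and $R(a)\to1$ as $a\to\infty$. The maximum in (2.2) is attained, $D$ is positive and continuous on $[0,\infty)$, $\mathcal E(c)<1$, and $\mathcal E(c)\to1$ as $c\to\infty$. If $a_*$ maximizes $R(a)/a^2$ and $\kappa^2$ is the maximum, then $\mathcal E(c)=\kappa^2c^2$ for $c\le a_*$. □

Numerical evaluation of (2.3) gives $a_*\approx10.5$, $\kappa\approx0.0565$, $\mathcal E(16)\approx0.65$, $\mathcal E(25)\approx0.89$ and $\mathcal E(36)\approx0.97$. The proofs do not use these values.

### 2.1. The best efficiency of a K-state test.

**Theorem 2.1.** (i) As $K\to\infty$, uniformly in $\lambda>0$,

$$\rho_K^2(\lambda)=\mathcal E(K^2/\lambda)(1+o(1)).$$

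(ii) For arbitrary sequences $K_n\ge2$ and $\lambda_n>0$, one has $\rho_{K_n}(\lambda_n)\to1$ if and only if $K_n^2/\lambda_n\to\infty$. □

The extremal example is as follows. Let $K=K_n\to\infty$ and $c_n=K^2/\lambda_n\to c<\infty$, and let $a$ attain the maximum defining $D(c)$. Put

$$\vartheta=\min(1,c_n/a),\qquad L=\lfloor\sqrt{a\vartheta\lambda_n}\rfloor\le K,\qquad h(y)=f_a\big(\sqrt a\,(y-\vartheta\lambda_n)/L\big). \tag{2.4}$$

The counter runs on the integers modulo $L$. It starts at 0, and each observation advances it by one with probability $\vartheta$. We call the resulting test *cyclic*. Its statistic does not depend on the alternative.

The next theorem requires no moment or large deviation assumption on $h$.

**Theorem 2.2.** Let $K\to\infty$ and $c_n=K^2/\lambda_n\to c\in[0,\infty)$. Consider alternatives of $\Im_{alt}$ with $c_n\nabla_n\to\infty$, which is automatic if $c>0$.

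(i) If a sequence of $K$-state tests has power bounded away from 0, then its levels satisfy

$$-\log\alpha_n\le\tfrac14\mathcal E(c_n)\nabla_n^2(1+o(1)). \tag{2.5}$$

(ii) The cyclic test gives equality in (2.5) whenever its power is bounded away from 0 and 1. □

**Remark 2.1.** In its Gaussian zone the chi-square test has exponent $\nabla_n^2/4=N\lambda_n^2\varepsilon^2(n)/4$. For $c_n\le a_*$, the bound (2.5) is the same expression with $\lambda_n$ replaced by $\kappa K^2$.

To express this through sample sizes, let $N(\cdot)$ be regularly varying of index $q\in(0,1)$, so that the model is dense. With $k$ observations, the chi-square test uses $N(k)$ cells and faces an alternative having the same value $\varepsilon(n)$ and $\max|\varepsilon_m|\le1/2$. We also allow $N$ and the alternative to be held fixed as $k$ varies, and then put $q=0$.

Given a test of level $\alpha_n$ on $n$ observations, let $k_n$ be the least sample size from which on the chi-square test of level $\alpha_n$ is at least as powerful. The limit of $k_n/n$ is the IARE of the given test with respect to the chi-square test.

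**Corollary 2.1.** Let $\lambda_n\to\infty$ and $K^2/\lambda_n\to c\in[0,\infty)$. Consider alternatives of $\Im_{alt}$ with $\varepsilon(n)=o((n\lambda_n^2)^{-1/3})$, and tests with power bounded away from 0 and 1. Every sequence of $K$-state tests satisfies

$$\limsup k_n/n\le\mathcal E(c)^{1/(2-q)}.$$

If $c>0$, the IARE of the cyclic test equals $\mathcal E(c)^{1/(2-q)}$. □

### 2.2. The final state of a finite Markov chain.

Fix a set of $K$ states and $c\ge0$. Call a family of laws on this set *elementary* if it has the form

$$\theta\mapsto E\,\Gamma\big(\theta+\sqrt{\max(T,c)}\,Z\big), \tag{2.6}$$

where $T>0$ and $\Gamma$ is a measurable $T$-periodic function whose values are probability vectors. Such a law can be simulated from a normal observation of $\theta$ reduced modulo $T$. Let $\mathcal W_c$ be the convex hull of the elementary families.

**Theorem 2.3.** For every $\delta>0$ there is $K_0$ with the following property. Let $K\ge K_0$ and $0\le c\le1/\delta$. Let $\pi(t)$ be the law at time $t$ of a continuous-time Markov chain with $K$ states, each of which is left at rate at most $K/c$ (no restriction if $c=0$). Then some $\tilde\pi\in\mathcal W_c$ satisfies

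$$\sup_{|\theta|\le1}\|\pi(K+\theta)-\tilde\pi(\theta)\|\le\delta. \qquad\square$$

The essential point is that the variance in (2.6) is at least the period. A directed cycle with all rates $K/T$ has period $T$, and accumulates timing variance $T$ by time $K$.

## 3. Proofs

We prove a regularity estimate, then Theorems 2.3, 2.1 and 2.2, and finally Corollary 2.1 and Lemma 2.1.

For a chain $X_t$ with generator $Q$, write $G_t=e^{tQ}$ and let $G_t(x)$ be the row of state $x$. We use the following theorem of Yao (2002), conjectured by O'Cinneide (1999): *if $f$ is the density of the absorption time of a continuous-time chain with $K$ transient states, then $f(t)/t^{K-1}$ is non-increasing on $(0,\infty)$.*

**Proposition 3.1.** For any $K$-state chain, let $Y$ have law $\pi(K)$ and put $\varphi_z(y)=\pi_y(K+z)/\pi_y(K)$. Let $\dot\varphi,\ddot\varphi$ denote the derivatives at $z=0$. Then

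$$\|\pi^{(j)}(t)\|\le(2Kj/t)^j\quad(j\ge1),\qquad \dot\varphi\le1,\qquad E|\varphi_z(Y)|^4\le C$$

for all complex $|z|\le r_0$, where $C$ and $r_0>0$ are absolute constants.

**Proof.** Suppose first that $Q$ is irreducible. Add killing at rate $\epsilon$ in state $y$, apply Yao's theorem, divide the density by $\epsilon$ and let $\epsilon\to0$. This shows that $\pi_y(t)/t^{K-1}$ is non-increasing, and continuity extends the conclusion to every $Q$. If $\pi_y(K)=0$, then $\pi_y\equiv0$ by analyticity, and we ignore that state.

Thus $t\pi_y'(t)\le(K-1)\pi_y(t)$, which gives $\dot\varphi\le1$. Since $\sum_y\pi'_y=0$, it also gives $\|\pi'(t)\|\le2K/t$ for every initial law. The bound for higher derivatives follows from $Q^jG_t=(QG_{t/j})^j$.

Let $r=1/(4e)$ and $A_y=\sum_{j\ge0}|\pi_y^{(j)}(K)|r^j/j!$. Then $A_y\ge\pi_y(K)$ and $\sum_yA_y\le\sum_j(2er)^j=2$. The function $|\pi_y(K+z)|$ is at most $A_y$ on the disc $|z|\le r$, and at most $e\pi_y(K)$ on the segment $[0,r]$.

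In the disc slit along this segment, the harmonic measure of the slit is at least $3/4$ within some distance $r_0$ of 0. There the two-constants theorem gives

$$|\pi_y(K+z)|\le e\,\pi_y(K)^{3/4}A_y^{1/4}.$$

Hence $E|\varphi_z(Y)|^4\le2e^4$. □

**Proof of Theorem 2.3.** The idea is that a typical return to a state after time $T$ makes the law almost $T$-periodic. If no shorter returns occur, each time interval of length $T$ is shared among at most $K$ states, and this forces a large timing variance.

We may assume $\delta<1/10$, and it suffices to obtain the bound $C\delta$ with an absolute $C$. Limits are taken as $K\to\infty$ with $\delta$ fixed, uniformly in the chain, $c$ and $|\theta|\le1$. Set

$$B=\delta^{-2},\quad \omega=K^{1/4},\quad u_0=K^{-1/3},\quad \gamma=K^{-2/5},$$

$$J=\lfloor(1-4\delta)K\omega\rfloor,\quad t_0=(1-3\delta)K,\quad s_k=(1-2\delta)K-k/\omega.$$

Let $\tau_0=0$, and let $\tau_1<\tau_2<\dots$ be a Poisson process of rate $\omega$, independent of the chain. For $1\le k\le J$, call $[\tau_{k-1},\tau_k]$ a *block*, and let $\beta_k$ be its length. Note that $\tau_J/K\to1-4\delta$ in $L^2$.

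Let $\Omega$ be the event that $\beta_k\le1$ and $|\tau_k-k/\omega|\le\delta K/2$ for all $1\le k\le J$. Kolmogorov's inequality and a union bound give $P(\Omega^c)=O(1/K)$. On $\Omega$, for large $K$,

$$\tau_J\le t_0-B-1,\qquad t_0-\tau_k\le s_k\le K-1-\tau_k,\qquad s_k\ge2\delta K. \tag{3.1}$$

*Step 1: conditionally independent pieces.* We apply chronological loop erasure (Lawler (1980)) within each block. Let $x_0$ be the initial state of the block. The first *piece* lasts until the final exit from $x_0$ in the block, or until the end of the block if the chain is then at $x_0$. The state $x_1$ entered at that exit begins the next piece, and so on. The states $x_0,\dots,x_l$ are distinct, and we call them the *roots* of the pieces.

Let $\mathcal G$ be generated by the root sequences of all $J$ blocks. It determines $X_{\tau_0},\dots,X_{\tau_J}$.

Given $x_0$, the joint density of the roots and of the piece lengths $z_0,\dots,z_l$ is

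$$\omega\prod_{i<l}Q(x_i,x_{i+1})\prod_{i\le l}e^{-\omega z_i}g_i(z_i).$$

Here $g_i(z)$ is the probability of going from $x_i$ to $x_i$ in time $z$ without visiting $x_0,\dots,x_{i-1}$. Hence the lengths of all pieces in all blocks are independent given $\mathcal G$.

The Laplace transform of $g_i$ is $1/\Psi$, where $\Psi(s)=s+r(1-Ee^{-s\sigma})$. In this formula $r$ is the rate of leaving $x_i$, and $\sigma$ is the time from leaving to returning, set to $\infty$ if a forbidden state is visited first. For $s>0$ we have $\Psi\le s+r$, $\Psi'\ge1$ and $\Psi''\le0$.

The length $\zeta$ of the piece has conditional Laplace transform $\Psi(\omega)/\Psi(\omega+s)$. Writing $\bar\zeta=E(\zeta|\mathcal G)$, we obtain

$$\bar\zeta=\frac{\Psi'(\omega)}{\Psi(\omega)}\ge\frac c{c\omega+K},\qquad Var(\zeta|\mathcal G)=\bar\zeta^2-\frac{\Psi''(\omega)}{\Psi(\omega)}\ge\bar\zeta^2. \tag{3.2}$$

Put $V_k=Var(\beta_k|\mathcal G)$ and $V=\sum_kV_k$. Then $V\ge\sum\bar\zeta^2$, the sum being over all pieces.

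*Step 2: the variance is at least the period.* For $0\le k\le J$, let $T_k$ be the least $u\in[u_0,B]$ such that

$$\|G_{s_k}(X_{\tau_k})-G_{s_k+u}(X_{\tau_k})\|\le2\gamma, \tag{3.3}$$

with $T_k=\infty$ if there is none. Since $G_t$ contracts the $\ell^1$ norm, the left side of (3.3) cannot increase if $s_k$ is increased.

Scanning $k=0,1,\dots,J$, call $k$ a *record* if $T_k<\infty$ and $T_k\le(1-\delta)T_j$ for every earlier record $j$. There are $O(\log K)$ records. Let $T$ be the value at the last record, or $\infty$ if there is none, and put

$$d=(1-\delta)\min(T,B),\qquad v=\max(c,\min(T,B))\le B.$$

These variables are $\mathcal G$-measurable, and $T_k\ge d$ for all $k$. We claim that

$$P\{V\ge(1-6\delta)v\}\to1. \tag{3.4}$$

It suffices to work on $\Omega\cap\{V\le B\}$. By (3.2),

$$V\ge\frac{c\,E(\tau_J|\mathcal G)}{c\omega+K}=(1-4\delta+o_p(1))c.$$

It remains to compare $V$ with $d$. We use an entropy argument of the kind familiar from zero-two laws for Markov chains.

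The probability vectors $\mathbf m_s=G_{t_0-s}(X_s)$, $s\le t_0$, form a martingale. Their expected entropy $\mathcal H(s)$ is non-increasing and lies in $[0,\log K]$. Moreover, $\mathcal H(s)-\mathcal H(s+u)$ is the expected Kullback–Leibler divergence of $\mathbf m_{s+u}$ from $\mathbf m_s$.

Call $s\le t_0-B-1$ *good* if $\sup_{0\le u\le B+1}\|\mathbf m_{s+u}-\mathbf m_s\|\le\gamma$, and *bad* otherwise. By the inequalities of Doob and Pinsker,

$$P\{s\text{ is bad}\}\le2\gamma^{-2}\big(\mathcal H(s)-\mathcal H(s+B+1)\big).$$

The expected measure of the bad times is therefore at most $2\gamma^{-2}(B+1)\log K=o(K)$. The Poisson process is independent of the chain, so the expected total length of blocks starting at bad times is also $o(K)$.

*Keep* a piece if its block starts at a good time and the piece starts at least $u_0$ before the end of the block. The kept pieces have total length at least $\tau_J-Ju_0-o_p(K)=(1-4\delta)K-o_p(K)$.

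In each block the kept pieces form an initial run. By Doob's inequality, the largest absolute partial sum of $\zeta-\bar\zeta$ in block $k$ has conditional mean at most $2\sqrt{V_k}$. On $\{V\le B\}$ we have $\sum_k\sqrt{V_k}\le\sqrt{JB}=o(K)$. Consequently,

$$\sum_{\rm kept}\bar\zeta\ge(1-4\delta)K-o_p(K). \tag{3.5}$$

Suppose that two kept pieces have the same root and start at times $s<s+u$. They lie in different blocks, so $u\ge u_0$. Let $\tau_k$ be the start of the earlier block. If $u\le B$, then $X_s=X_{s+u}$ implies $\mathbf m_s=\mathbf m_{s+u}G_u$. As $\tau_k$ is good,

$$\|\mathbf m_{\tau_k}-\mathbf m_{\tau_k}G_u\|\le\|\mathbf m_{\tau_k}-\mathbf m_s\|+\|\mathbf m_{s+u}-\mathbf m_{\tau_k}\|\le2\gamma.$$

Since $t_0-\tau_k\le s_k$, this implies (3.3), and thus $u\ge T_k\ge d$. If $u>B$, then $u\ge d$ trivially.

There are only $K$ possible roots, so at most $K(1+\tau_J/d)$ pieces are kept. By (3.5) and the Cauchy–Schwarz inequality,

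$$V\ge\frac{(\sum_{\rm kept}\bar\zeta)^2}{K(1+\tau_J/d)}\ge(1-4\delta-o_p(1))d.$$

This proves (3.4).

*Step 3: averaging over periods.* At each record $k$, let $L_k=\lceil(\log K)/T_k\rceil$. Using independent randomization, choose $\Delta_k$ uniformly from $\{0,T_k,\dots,(L_k-1)T_k\}$. At other indices put $\Delta_k=0$. Let $\Delta=\sum_k\Delta_k$.

Add these shifts to the observation time $K+\theta$ one at a time. When adding $\Delta_k$, condition on the history up to $\tau_k$ and on $\Delta_0,\dots,\Delta_k$. If $k$ is a record and $K-1-\tau_k\ge s_k$, the Markov property and (3.3) show that the conditional law of the observed state changes by at most $2\gamma L_k$. Summing over records and using (3.1), the total change of the law is at most

$$O(\log K)\big(\gamma u_0^{-1}\log K+P(\Omega^c)\big)=o(1).$$

Applying the Markov property at $\tau_J$, we get

$$\pi(K+\theta)=E\,A(\theta-\tau_J)+o(1),\qquad A(x)=E\big(G_{\max(\delta K,\,K+x+\Delta)}(X_{\tau_J})\,\big|\,\mathcal G\big). \tag{3.6}$$

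By Proposition 3.1, $A$ is Lipschitz with constant $2/\delta$. If $T<\infty$, the average over the last shift telescopes and gives

$$\|A(x+T)-A(x)\|\le2T/\log K\quad\text{for all real }x. \tag{3.7}$$

*Step 4: normal approximation.* On the event in (3.4), let $k_*$ be the least index with $\sum_{k\le k_*}V_k\ge(1-6\delta)v$. We have $\sum_kE\beta_k^6=720J\omega^{-6}\to0$. Hence $\sum_kE(\beta_k^6|\mathcal G)$ and $\max_kV_k$ tend to 0 in probability.

By Lyapunov's theorem, the conditional law of $\tau_{k_*}-E(\tau_{k_*}|\mathcal G)$ is at bounded-Lipschitz distance $o_p(1)$ from the centered normal law with variance $(1-6\delta)v$. This includes sequences with $v\to0$, for which both laws concentrate at 0. Set

$$\tilde A(x)=E\big(A(x-E(\tau_{k_*}|\mathcal G)-(\tau_J-\tau_{k_*}))\,\big|\,\mathcal G\big).$$

This function inherits the Lipschitz bound and (3.7). Changing a normal variance from $(1-6\delta)v$ to $v$ costs $O(\delta)$ in total variation. Therefore

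$$\big\|E(A(\theta-\tau_J)|\mathcal G)-E(\tilde A(\theta+\sqrt vZ)|\mathcal G)\big\|\le C\delta+o_p(1). \tag{3.8}$$

If $T<\infty$, then $v=\max(T,c)$. Let $\Gamma$ be the $T$-periodic function equal to $\tilde A$ on $[0,T)$. By (3.7), $\|\Gamma(x)-\tilde A(x)\|\le2(|x|+B)/\log K$, so the second family in (3.8) is within $o(1)$ of an elementary family.

If $T=\infty$, then $v=\delta^{-2}$. On $[-1,1]$ that family is then within $\delta$ of a constant family, which is elementary.

The uniform distance to the convex set $\mathcal W_c$ is a convex function, bounded by 2 on families of laws. Averaging over $\mathcal G$ and using (3.6) completes the proof. □

**Proof of Theorem 2.1.** *Preliminaries.* To a counter attach the chain with initial law $\nu$ and generator $Q=(\lambda_n/K)(M-I)$. Its rates are at most $K/c_n$, where $c_n=K^2/\lambda_n$. The law $\pi(K+\theta)$ is that of the counter after a Poisson number of steps with mean $\lambda_n(1+\theta/K)$. Differentiating the Poisson probabilities gives

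$$\dot\varphi(Y)=c_n^{-1/2}E(Z_1|Y),\qquad \ddot\varphi(Y)=\sqrt2\,c_n^{-1}E(Z_2|Y). \tag{3.9}$$

By Proposition 3.1 and Cauchy's estimates, both variables are bounded in $L^4$, and $E(Z_1|Y)\le\sqrt{c_n}$. Put $W=Z_1-E(Z_1|Y)$. If $\lambda_n\to\infty$ and $c_n\to c<\infty$, then

$$EW^2\ge E(Z_1-\sqrt{c_n})_+^2\to E(Z-\sqrt c)_+^2>0. \tag{3.10}$$

The projection of $Z_2$ onto the span of $Z_1$ and the functions of $Y$ is

$$\Pi=E(Z_2|Y)+W\,E(Z_2W)/EW^2. \tag{3.11}$$

It is orthogonal to $1$ and $Z_1$. Since (2.1) is the correlation of $Z_2$ with the part of $h(Y)$ orthogonal to $1$ and $Z_1$, we have $\sup_h\rho^2=E\Pi^2$.

For part (i) it suffices to consider sequences with $K\to\infty$ and $c_n\to c\in[0,\infty]$.

*Upper bound for $c<\infty$.* Normalize $Eh(Y)=0$ and $Eh^2(Y)=1$, and let $H(\theta)=\pi(K+\theta)h$. By (3.9),

$$\rho^2=\frac{c_n^2H''(0)^2}{2(1-c_nH'(0)^2)},\qquad 1-c_nH'(0)^2\ge EW^2.$$

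In view of (3.10), it is enough to show, for all $h$ with $Eh^2(Y)\le1$, that

$$c_nH'(0)^2+\frac{H''(0)^2}{2D(c_n)}\le1+o(1). \tag{3.12}$$

Truncating $h$ at $\pm x$ changes it by at most $x^{-1/2}$ in $L^{4/3}$. It therefore changes the bounded quantities $H'(0)$ and $H''(0)$ by $O(x^{-1/2})$. Thus we may assume that $h$ is uniformly bounded.

Consider an elementary family $\tilde\pi$ with period $T$ and variance $v=\max(T,c_n)$. Put $\tilde H(\theta)=\tilde\pi(\theta)h$ and $g(z)=\Gamma(\sqrt vz)h$. The function $g$ has period $\sqrt a$, where $a=T^2/v\le v$, and

$$\tilde H'(0)=v^{-1/2}Eg(Z)Z,\qquad \tilde H''(0)=v^{-1}\sqrt2\,Eg(Z)f_a(Z).$$

Since $f_a$ is even, it is orthogonal to $Z$. The inequalities of Jensen and Bessel, together with $v\ge\max(a,c_n)$, give

$$\tilde\pi(0)h^2\ge Eg^2(Z)\ge v\tilde H'(0)^2+\frac{v^2\tilde H''(0)^2}{2R(a)}\ge c_n\tilde H'(0)^2+\frac{\tilde H''(0)^2}{2D(c_n)}. \tag{3.13}$$

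By convexity, the inequality between the extreme terms holds throughout $\mathcal W_{c_n}$.

Also $|\tilde H'''|\le C\max|h|$ throughout $\mathcal W_{c_n}$. For an elementary family with $v\ge1$, differentiate the normal density. If $v<1$, then $T\le v<1$, and the Fourier series gives the bound

$$\max|h|\sum_{j\ne0}|2\pi j/T|^3e^{-2\pi^2j^2/T}\le C\max|h|.$$

By Theorem 2.3, we can choose $\tilde\pi\in\mathcal W_{c_n}$ with $\tilde\pi(0)h^2\le1+o(1)$ and $H-\tilde H\to0$ uniformly on $[-1,1]$. By Proposition 3.1, $H'''$ is bounded there too. Hence the first two derivatives of $H-\tilde H$ at 0 tend to 0, and (3.13) yields (3.12).

*Lower bound for $c<\infty$.* For the counter (2.4), $Y=\xi'\bmod L$, where $\xi'\sim Poi(\vartheta\lambda_n)$ is the thinned count and $\vartheta\lambda_n\to\infty$. Let $Z_2'$ be defined from $\xi'$ as $Z_2$ is from $\xi$. Independence of $\xi'$ and $\xi-\xi'$ gives $E(Z_2|\xi')=\vartheta Z_2'$.

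The function $f_a$ is continuous and bounded. The central limit theorem and uniform integrability give

$$Eh(Y)\to0,\qquad Eh^2(Y)\to R(a),\qquad Eh(Y)Z_2'\to R(a).$$

Thus

$$\rho^2\ge\frac{(Eh(Y)Z_2)^2}{Var\,h(Y)}\sim\vartheta^2R(a)\sim c_n^2D(c)\sim\mathcal E(c_n). \tag{3.14}$$

*The case $c=\infty$.* We need $\rho_K(\lambda_n)\to1$, and may assume that $\lambda_n$ has a limit.

- If $\lambda_n\to\infty$, use (2.4) with any fixed $a$. Then $\vartheta=1$ eventually and $\liminf\rho^2\ge R(a)$. Now let $a\to\infty$.
- If $\lambda_n\to\lambda\in(0,\infty)$, take $Y=\min(\xi,K-1)$ and $h(Y)=Z_2\,\mathrm I\{\xi<K-1\}$. Then $h(Y)-Z_2\to0$ in $L^2$.
- If $\lambda_n\to0$, the two-state statistic $\mu_0$ has $\rho^2=\lambda_n^2/(2(e^{\lambda_n}-1-\lambda_n))\to1$.

*Part (ii).* Sufficiency follows from the last three cases, since bounded $K_n$ forces $\lambda_n\to0$.

For necessity, suppose $K_n^2\le c\lambda_n$ along a subsequence. If $\lambda_n\to\infty$ along it, part (i) with $\lceil\sqrt{c\lambda_n}\rceil$ states gives $\limsup\rho_{K_n}^2(\lambda_n)\le\mathcal E(c)<1$.

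Otherwise we may assume that $K$ is constant and $\lambda_n\to\lambda\in(0,\infty)$. If $\rho_K(\lambda_n)\to1$, then (3.11) provides counters, functions $h_n$ and numbers $r_n$ with $E(Z_2-r_nZ_1-h_n(Y))^2\to0$.

For each $j=0,\dots,2K$, choose a state $y_j$ with $P(Y=y_j|\xi=j)\ge1/K$. The value of $Z_2-r_nZ_1$ at $\xi=j$ is then $h_n(y_j)+o(1)$. Three values of $j$ share a state, so the second divided difference at these three points tends to 0. But it equals $1/(\sqrt2\lambda_n)$, a contradiction. □

The multinomial model is the Poisson model conditioned on its total. The following standard local limit argument handles this conditioning.

**Proposition 3.2.** Let $\lambda_n\to\infty$, let $(\xi_m,Y_m)$, $m\le N$, be independent, and put $\Sigma=\sum\xi_m$. Assume that either

(a) $\xi_m\sim Poi(np_m)$ with $\max|\varepsilon_m|\le1/2$, or

(b) the pairs have a common density $\ell$ with respect to the law of $(\xi,Y)$, and $E(\ell-1)^2\to0$.

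Then $P\{\Sigma=n\}\le C/\sqrt n$. If also $E\Sigma=n$, then $P\{\Sigma=n\}\sim(2\pi n)^{-1/2}$, and conditioning on $\Sigma=n$ multiplies the probability of any event determined by at most $2N/3$ cells by at most $C$. In that case, for square-integrable $g_m=g(\xi_m,Y_m)$,

$$P\Big\{\Big|\sum(g_m-Eg_m)\Big|>x\,\Big|\,\Sigma=n\Big\}\le Cx^{-2}\sum Var\,g_m. \tag{3.15}$$

**Proof.** We first show that sums of at least $N/3$ of the $\xi_m$ satisfy the uniform local limit theorem, with variance of order $n$. In case (a) these sums are Poisson.

In case (b), the Cauchy–Schwarz inequality gives $Var\,\xi_m\sim\lambda_n$ and $E|\xi_m-E\xi_m|^3=O(\lambda_n^{3/2})$. Let $\phi$ be the characteristic function of $\xi_m$. For a small fixed $r>0$, the range $|t|\le r/\sqrt{\lambda_n}$ in Fourier inversion gives the normal term.

On the rest of $[-\pi,\pi]$, the bound $|\phi(t)|\le e^{-\lambda_n(1-\cos t)}+o(1)$ keeps $|\phi|$ away from 1. By Parseval's identity,

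$$\int_{-\pi}^{\pi}|\phi|^2\le2\pi\max_jP\{\xi=j\}\,E\ell^2=O(\lambda_n^{-1/2}).$$

So this range contributes $o(n^{-1/2})$.

For the assertion on events, apply the resulting bound $C/\sqrt n$ to the sum over the remaining cells. For (3.15), split the cells into two halves and apply Chebyshev's inequality to each. □

**Proof of Theorem 2.2.** Put $b=K^2\varepsilon(n)/\sqrt2$. By the assumptions, $K\max|\varepsilon_m|\to0$, $b\to0$ and $Nb^2=c_n^2\nabla_n^2/2\to\infty$. The right side of (2.5) is $Nb^2(D(c)/2+o(1))$. The symbols $E$ and $L^p$ refer to the null pair $(\xi,Y)$.

Let $F_1$ be the average of the laws of $Y_m$ when $\xi_m\sim Poi(np_m)$. Its density is $\ell_1=N^{-1}\sum_m\varphi_{K\varepsilon_m}$. By Proposition 3.1, (3.9) and $\sum\varepsilon_m=0$,

$$\ell_1=1+(b/c_n)E(Z_2|Y)+o(b)\quad\text{in }L^4. \tag{3.16}$$

In particular, $E(\ell_1-1)^4=O(b^4)$.

*Proof of part (i).* A randomized test is a mixture of two tests of the form $\{S_n\ge u\}$. One of them has both weight and power bounded away from 0, so it suffices to treat this form. We construct a law close to the null law under which the test rejects with probability tending to 1.

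Choose $w\to\infty$ with $w^2=o(Nb^2)$ and $w^3b^2\to0$. Define

$$h_-=\max\{x:F_1(h<x)\le w^2/N\},\qquad h_+=\min\{x:F_1(h>x)\le1/(wN)\}.$$

For large $n$, $h_-\le h_+$. Let $\bar h$ be $h$ truncated to $[h_-,h_+]$, with mean $\mu$ and variance $s^2$ under $F_1$.

By Proposition 3.2, under the alternative $S_n\le\sum\bar h(Y_m)$ with probability at least $1-C/w$. Since the power is bounded away from 0, (3.15) implies

$$u\le N\mu+Cs\sqrt N. \tag{3.17}$$

Put $f=(\bar h-\mu)/s$, or $f=0$ if $s=0$. The endpoint values $h_-$ and $h_+$ of $\bar h$ have $F_1$-probabilities at least $w^2/N$ and $1/(wN)$. Hence $-\sqrt N/w\le f\le\sqrt{wN}$.

Define $F_2$ by taking $g=dF_2/dF_1$ proportional to

$$(1+wf/\sqrt N)\,\mathrm I\{h\ge h_-\}.$$

On the excluded set $f$ takes its minimum, which is non-positive. So the normalizing constant lies in $[1-w^2/N,1]$, and

$$0\le g\le3w^{3/2},\qquad \int(g-1)^2dF_1=O(w^2/N).$$

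If $s>0$, then also

$$\int f\,dF_2\ge w/\sqrt N,\qquad \int f^2dF_2\le3w^{3/2}. \tag{3.18}$$

Let $\ell_2=g\ell_1$. Splitting according to whether $\ell_1\le2$, we obtain

$$E(\ell_2-\ell_1)^2\le2\int(g-1)^2dF_1+Cw^3E(\ell_1-1)^4=o(b^2).$$

Thus $\ell_2$ satisfies (3.16) in $L^2$.

Next we restore the mean of $\xi$ without changing the law $F_2$ of the state. Let $\bar Z_1$ be $Z_1$ truncated at $\pm w$, and put $\psi=\bar Z_1-E(\bar Z_1|Y)$. Then $|\psi|\le2w$ and $\psi-W\to0$ in $L^2$. Since $wb\to0$,

$$E\ell_2\psi Z_1=EW^2+o(1),\qquad E\ell_2Z_1=-(b/c_n)EZ_2W+o(b)=O(b).$$

By (3.10), the number $t=-E\ell_2Z_1/E\ell_2\psi Z_1$ is $O(b)$. For large $n$, therefore, $\ell=\ell_2(1+t\psi)$ is a probability density. Under it, $Y$ has law $F_2$ and $\xi$ has mean $\lambda_n$. By (3.11),

$$\ell=1+(b/c_n)\Pi+o(b)\quad\text{in }L^2.$$

The variables $\Pi/c_n$ are bounded in $L^4$, so $(\ell-1)^2/b^2$ is uniformly integrable. Both $x\log x-x+1$ and $x\log^2x$ lie between 0 and $(x-1)^2$, and the first is asymptotic to $(x-1)^2/2$ as $x\to1$. With Theorem 2.1 this gives

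$$E\ell\log\ell\le b^2(D(c)/2+o(1)),\qquad E\ell\log^2\ell=O(b^2). \tag{3.19}$$

Let $\tilde P$ be the law of $N$ independent pairs with density $\ell$, conditioned on $\Sigma=n$. Under $\tilde P$ every $h(Y_m)\ge h_-$. Thus (3.15) and (3.18) give

$$S_n\ge\sum\bar h(Y_m)\ge N\mu+s\sqrt N\,(w-O_p(w^{3/4})).$$

By (3.17), $\tilde P\{S_n\ge u\}\to1$. This includes the case $s=0$.

By (3.15) and (3.19), $\sum\log\ell(\xi_m,Y_m)\le Nb^2(D(c)/2+o_p(1))$ under $\tilde P$. The probabilities of $\Sigma=n$ under the tilted and null product laws are asymptotically equal. Changing measure,

$$P_0\{S_n\ge u\}\ge(1+o(1))\,\tilde E\Big(\mathrm I\{S_n\ge u\}\prod_m\ell(\xi_m,Y_m)^{-1}\Big)\ge e^{-Nb^2(D(c)/2+o(1))}.$$

*Proof of part (ii).* Standardize $h$ in (2.4) so that $h(Y)$ has mean 0 and variance 1. It remains uniformly bounded, and by (3.14), $r_n=Eh(Y)Z_2/c_n\to\sqrt{D(c)}$.

Under the alternative, (3.15) and (3.16) give $S_n=Nbr_n(1+o_p(1))$. A critical value with non-degenerate power thus satisfies $u\sim Nbr_n$.

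Apply Proposition 3.2 to the density $e^{th}/Ee^{th(Y)}$ with $t=br_n$. Changing measure gives

$$P_0\{S_n\ge u\}\le Ce^{-tu}\big(Ee^{th(Y)}\big)^N=e^{-Nb^2(D(c)/2+o(1))}.$$

Together with part (i), this proves equality in (2.5). □

**Proof of Corollary 2.1.** If $c=0$, add unused states so that $K\to\infty$, $c_n\to0$ and $c_n\nabla_n\to\infty$. Then Theorem 2.2 applies in all cases.

Fix $x>0$ and consider any sequence $k\ge xn$, with $N'$ cells. Put $\nabla'=k\varepsilon(n)/\sqrt{N'}$. By regular variation, $N'/N$ is bounded away from 0, $k/N'\to\infty$, and $\liminf(\nabla'/\nabla_n)^2\ge x^{2-q}$. If $k\sim xn$, the last ratio tends to $x^{2-q}$.

Let $U=(\chi_k^2-N')/\sqrt{2N'}$. Corollary 4.2 of Mirakhmedov (2022b) gives, in dense models,

$$-\log P_0\{U>z\}\sim z^2/2\qquad\text{for }z\to\infty,\ z=o(N'^{1/6}).$$

Our condition on $\varepsilon(n)$ means $\nabla_n=o(N^{1/6})$. So at level $\exp\{-(r+o(1))\nabla_n^2/4\}$, with $r>0$, the critical value of $U$ is asymptotic to $\sqrt{r/2}\,\nabla_n$.

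Now $\chi_k^2-N'$ is the sum over cells of the polynomial $\sqrt2Z_2$, with $\lambda=k/N'$. Under the Poissonized alternative this sum has mean $k\varepsilon(n)$ and variance $O(N'+k\varepsilon(n))$. By (3.15), $U=(1+o_p(1))\nabla'/\sqrt2$.

The power therefore tends to 1 along every sequence $k\ge xn$ if $x^{2-q}>r$. It tends to 0 for $k\sim xn$ if $x^{2-q}<r$. Use the first fact with any $r>\mathcal E(c)$ and Theorem 2.2 (i). Use the second with $r=\mathcal E(c)$ and Theorem 2.2 (ii). □

**Proof of Lemma 2.1.** With respect to the uniform law on the circle, the angle $2\pi Z/\sqrt a$ has the positive density

$$\Theta(x,y)=1+2\sum_{j\ge1}e^{-j^2y}\cos jx.$$

Differentiating the normal density in its variance gives $f_a(z)=\sqrt2\,y\,\partial_y\log\Theta(x,y)$ at $x=2\pi z/\sqrt a$. So $f_a$ is continuous, and

$$R(a)=\frac{y^2}{\pi}\int_0^{2\pi}\partial_y\Theta\;\partial_y\log\Theta\,dx.$$

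By Jacobi's triple product, up to a term free of $x$,

$$\log\Theta=\sum_{j\ge1}\frac{(-1)^{j-1}\cos jx}{j\sinh jy}.$$

Parseval's identity now gives (2.3). In particular, $R$ is continuous and $R(a)/a^2\to0$ as $a\to0$.

Next, $1-R(a)$ is the squared $L^2$ distance from $(Z^2-1)/\sqrt2$ to the $\sqrt a$-periodic functions of $Z$. It is positive because $z^2$ is not periodic, and it is less than 1 because $\partial_y\Theta\not\equiv0$. Extending $(z^2-1)/\sqrt2$ periodically from $|z|\le\sqrt a/2$ shows that $R(a)\to1$.

The function maximized in (2.2) vanishes at both ends of $(0,\infty)$, so the maximum is attained. Hence $R(c)\le\mathcal E(c)<1$ for $c>0$. Finally, $D$ is non-increasing, $c^2D(c)$ is non-decreasing, and $D=\kappa^2$ on $[0,a_*]$. These facts give continuity. □

## Conclusion

The high correlation of $\mu_0,\mu_1,\mu_2$ and $C_n$ with the chi-square statistic in very sparse models is one case of a general criterion: a $K$-state statistic can have $\rho\to1$ exactly when $K^2/\lambda_n\to\infty$.

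*Very sparse models.* Two states suffice, as was known.

*Sparse models.* No bounded number of states gives $\rho\to1$, even with randomization. Any number tending to infinity does.

*Dense models.* For $K\sim\sqrt{c\lambda_n}$, the best IARE with respect to the chi-square test is $\mathcal E(c)^{1/(2-q)}$ under the conditions of Corollary 2.1, and it is zero for $K=o(\sqrt{\lambda_n})$. For $c>0$, the cyclic test has the best level exponent among $K$-state tests on the whole of $\Im_{alt}$.

The bounds concern sums (1.2) with the same counter in every cell. Non-additive functions of the final states are not covered, and we have not determined $\rho_K(\lambda)$ for fixed $K$.
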